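\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\II}{\mathcal{I}_f^0(\nu)}
\newcommand{\MW}{\mathbf{M}_1(W)}
\newcommand{\MS}{\mathbf{M}_1^{\mathbb{S}}(W)}

\begin{document}

\title[Tent variations and a least action principle]
{Tent variations and the average preserving least action principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

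\begin{abstract}
We give a short, self-contained proof of Lassalle's average preserving least action principle for laws of continuous It\^o semi-martingales. The hypotheses are the original ones: a regular Lagrangian, a uniform bound on its first order remainder, and integrability conditions on the Lagrangian and its gradient. The action is tested on tent functions whose random height is known strictly before the tent begins. These variations preserve the filtration, and they yield an identity between the slopes of three chords, from which the martingale of the Euler-Lagrange condition is read off. No density theorem for variation processes is needed, and the variational characterization of martingales is obtained along the way.
\end{abstract}

\maketitle

\section{Introduction}\label{S1}

Least action principles for laws of semi-martingales provide extremal conditions in the \textsc{Schr\"odinger} problem and in semi-martingale optimal transport (see \cite{F}, \cite{LC}, \cite{TT}). We are concerned with the principle of \textsc{R.~Lassalle} \cite{L}, in which the variations keep the mean path fixed.

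Specifically, let $W=C([0,1],\R^d)$, with evaluation process $(W_t)$, and let $\MW$ be the set of \textsc{Borel} probabilities on $W$. For $\nu\in\MW$, let $(\F^\nu_t)$ be the usual augmentation of the filtration of $(W_t)$. We write $\nu\in\MS$ when, $\nu$-a.s.,
\begin{equation}\label{ito}
W_t=W_0+M^\nu_t+\int_0^t v^\nu_s\,ds,\qquad
\langle M^\nu\rangle_t=\int_0^t\alpha^\nu_s\,ds,\qquad t\in[0,1],
\end{equation}
where $M^\nu$ is an $(\F^\nu_t)$-martingale, and the \emph{local characteristics} $v^\nu$, $\alpha^\nu$ are predictable and a.s.\ integrable in time. The action of a Lagrangian $\LL$ is
\begin{equation}\label{action}
\phi(\nu)=\E_\nu\int_0^1\LL_t(W_t,v^\nu_t,\alpha^\nu_t)\,dt
\end{equation}
if $\nu\in\MS$ and the integral converges absolutely, and $\phi(\nu)=+\infty$ otherwise. The main result of \cite{L} is its Theorem~5.1.\footnote{We follow the version of \cite{L} whose introduction is Section~1. In the version with an unnumbered introduction, this is Theorem~4.1.} Under the regularity, remainder and integrability conditions recalled in Section~\ref{S5}, it states that $\phi$ is differentiable at $\nu$, and that its derivative vanishes on centred variations with fixed endpoints if and only if
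\begin{equation}\label{pi}
\pi_t=\partial_v\LL_t(W_t,v^\nu_t,\alpha^\nu_t)
-\int_0^t\partial_x\LL_s(W_s,v^\nu_s,\alpha^\nu_s)\,ds
\end{equation}
is almost everywhere the sum of a deterministic process and a martingale.

The difficulty is that an adapted shift may shrink the filtration, as in the example of \textsc{B.~Tsirelson} \cite{T}. The drift of the shifted law then need not be the shifted drift. The calculus of \textsc{Lassalle} and \textsc{A.B.~Cruzeiro} \cite{LC} therefore differentiates only along shifts which lose no information, called \emph{variation processes}, and one has to know that there are enough of them. The proof in \cite{L}, which is the only one we know, imports three results for this purpose and for the computation of the derivative. These are the density of bounded variation processes with fixed endpoints (Lemma~2.1 of \cite{LC}), the variational characterization of martingales (see \textsc{M.~\'Emery} \cite{E}, and Proposition~1.1 of \cite{LC}, where it is obtained by identifying the closure of the range of an adjoint operator), and the differentiability of the action (Theorem~5.1 of \cite{LC}). It then shows that variation processes remain so after centring, computes the closure of the centred ones, and combines these facts (Propositions~4.1 and~4.2, and Lemma~5.1, of \cite{L}).

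We use none of these results, and we approximate no variation by admissible ones. Instead, we test on a tent function multiplied by a random vector which is known strictly before the tent begins. Because of this delay, the shift loses no information. Moreover, if a process $Q$ is orthogonal to all such shifts, then its chords over $[s,t]$, $[t,1]$ and $[s,1]$ have the same expected slope given $\F^\nu_s$. This one identity shows both that
\[
N_t=\E_\nu\Big[\frac{Q_1-Q_t}{1-t}\,\Big|\,\F^\nu_t\Big]
\]
is a martingale, and that it is the derivative of $Q$. The constraint on averages needs no separate theory, since subtracting its mean from a random tent gives another random tent.

Several ingredients come from earlier work. Piecewise affine test functions are classical in proofs of the \textsc{du Bois-Reymond} lemma. The equivalence of (b) and (c) in Lemma~\ref{chord} is the characterization of \cite{E}, \cite{LC}. A time delay is a familiar way to make an adapted shift invertible, and invertible shifts are used to derive martingale optimality conditions in \cite{LC}, \cite{ABC} and \cite{BCGL}. The transport of characteristics and the formula for the first variation are due to \cite{LC}; we prove both in full. A related stochastic \textsc{Hamilton} principle is Theorem~3.1 of \cite{DGHH}, where the momentum is assumed beforehand to be a continuous semi-martingale. Our contribution is the observation that testing on tents does the work of the density results, of the centring result and of the duality argument at once.

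Section~\ref{S2} fixes the notation and lists the textbook facts we use. Section~\ref{S3} recalls the intrinsic derivative, and computes the characteristics of a shifted law. Section~\ref{S4} contains the two lemmas on tents. The principle is stated and proved in Section~\ref{S5} (Theorem~\ref{main}), which ends with an example.

\section{Notation}\label{S2}

We write $\lambda$ for the \textsc{Lebesgue} measure on $[0,1]$, $I_W$ for the identity of $W$, and $U_\star\nu$ for the image of $\nu$ by $U$. Every $\nu\in\MW$ is completed, maps which agree $\nu$-a.s.\ are identified, and $\mathcal{A}^\nu$ is the $\sigma$-field generated by $\mathcal{A}$ and the $\nu$-null sets. A measurable $U:W\to W$ defines the process $U_t=W_t\circ U$ and the filtration
\begin{equation}\label{filt}
\GG^U_t=\bigcap_{t'>t}\sigma(U_u:u\le t'\wedge1)^\nu,\qquad t\in[0,1].
\end{equation}
This is the smallest complete right-continuous filtration to which $U$ is adapted, and $\F^\nu_t=\GG^{I_W}_t$. Derivatives of adapted absolutely continuous processes are always taken predictable.

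Let $H^1$ be the space of paths $h=\int_0^\cdot\dot h_s\,ds$ with $\dot h\in L^2(\lambda;\R^d)$, normed by $\|\dot h\|_{L^2}$, and let $H^1_{0,0}=\{h\in H^1:h_1=0\}$. We abbreviate by
\[
\HH=L^2_a(\nu,H^1),\qquad \HH_0=L^2_a(\nu,H^1_{0,0})
\]
the spaces of $(\F^\nu_t)$-adapted elements of $L^2(\nu;H^1)$ and of $L^2(\nu;H^1_{0,0})$. Since $|h_t|\le\|h\|_{H^1}$, both are closed in $L^2(\nu;H^1)$. They are thus \textsc{Hilbert} spaces for
\[
(g,h)_\nu=\E_\nu\int_0^1\langle\dot g_t,\dot h_t\rangle\,dt,\qquad
\|h\|_\nu^2=(h,h)_\nu .
\]
The \emph{average} of $h\in\HH$ is the \textsc{Bochner} integral $\bar h=\int_Wh\,d\nu\in H^1$, seen as a deterministic element of $\HH$. We call $h$ \emph{centred} if $\bar h=0$. For $g,h\in\HH$,
\begin{equation}\label{sym}
(\bar g,h)_\nu=\langle\bar g,\bar h\rangle_{H^1}=(g,\bar h)_\nu .
\end{equation}

We use the following textbook facts (see \cite{K}).
\begin{enumerate}
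\item[(F1)] A random variable with values in a Polish space which is measurable for $\sigma(U)^\nu$ is a.s.\ a \textsc{Borel} function of $U$ (\textsc{Doob}'s lemma).
\item[(F2)] In a complete right-continuous filtration, every martingale has a c\`adl\`ag modification.
\item[(F3)] A continuous local martingale of finite variation is a.s.\ constant. In particular, \eqref{ito} determines $v^\nu$ and $\alpha^\nu$, $\nu\otimes\lambda$-a.e.
\end{enumerate}

\section{Recall on the intrinsic derivative}\label{S3}

\subsection{Transports which preserve the filtration}

Let $\II$ be the set of measurable maps $U:W\to W$ such that $(\GG^U_t)=(\F^\nu_t)$ and $\sigma(U_0)^\nu=\sigma(W_0)^\nu$.

\begin{proposition}\label{transport}
Let $\nu\in\MS$ and $h\in\HH$, and assume that $U=I_W+h$ belongs to $\II$. Then $\eta=U_\star\nu$ belongs to $\MS$, and
\[
v^\eta_t\circ U=v^\nu_t+\dot h_t,\qquad
\alpha^\eta_t\circ U=\alpha^\nu_t,\qquad \nu\otimes\lambda\text{-a.e.}
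\]
\end{proposition}

\begin{proof}
Take a \textsc{Borel} version of $U$. Since $\GG^U_1=\F^\nu_1$, (F1) gives a \textsc{Borel} map $S:W\to W$ with $S\circ U=I_W$, $\nu$-a.s. Then $S_\star\eta=\nu$, and
\[
\eta(U\circ S=I_W)=\nu(U\circ S\circ U=U)=1 .
\]
Both maps pull null sets back to null sets. Moreover $W_u\circ U=U_u$, and $U_u\circ S=W_u$, $\eta$-a.s. By \eqref{filt}, it follows that
\begin{equation}\label{swap}
U^{-1}(\F^\eta_t)\subset\GG^U_t=\F^\nu_t,\qquad
S^{-1}(\F^\nu_t)=S^{-1}(\GG^U_t)\subset\F^\eta_t .
\end{equation}
Composing $U_t=U_0+M^\nu_t+\int_0^t(v^\nu_s+\dot h_s)\,ds$ with $S$, we get
\[
W_t=W_0+M^\nu_t\circ S+\int_0^t(v^\nu_s+\dot h_s)\circ S\,ds,\qquad\eta\text{-a.s.}
\]
By \eqref{swap}, all terms are $(\F^\eta_t)$-adapted, and for $s\le t$ and $B\in\F^\eta_s$,
\[
\E_\eta\big[1_B\,(M^\nu_t-M^\nu_s)\circ S\big]
=\E_\nu\big[1_{U^{-1}(B)}(M^\nu_t-M^\nu_s)\big]=0 .
\]
So $M^\nu\circ S$ is an $(\F^\eta_t)$-martingale. Its covariation, being the limit in probability of sums of products of increments, is $\int_0^\cdot\alpha^\nu_s\circ S\,ds$. Hence $\eta\in\MS$, with $v^\eta=(v^\nu+\dot h)\circ S$ and $\alpha^\eta=\alpha^\nu\circ S$. Now compose with $U$.
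\end{proof}

\begin{remark}
In \cite{L}, the condition $(\GG^U_t)=(\F^\nu_t)$ is also expressed by saying that $U$ is adapted and has an $(\F^\eta_t)$-adapted almost sure inverse $S$. The two forms agree. The argument up to \eqref{swap} constructs $S$ from the equality of filtrations alone. Conversely, given $S$, the variable $W_t=S_t\circ U$ is $\GG^U_t$-measurable.
\end{remark}

\subsection{Variation processes and the derivative}

Following \cite{LC} and \cite{L}, we say that $k\in\HH$ is a \emph{variation process} if $U+k\in\II$ for every $U\in\II$. Let $V^{0,\infty}_\nu$ be the set of variation processes $k\in\HH_0$ for which $\sup_t|k_t|$ is essentially bounded. The set $\II$ is stable under multiplication by a real $c\ne0$, and $U+ck=c\,(c^{-1}U+k)$. Therefore $V^{0,\infty}_\nu$ is stable under scalar multiplication. In particular,
\begin{equation}\label{scale}
I_W+\epsilon k\in\II\qquad\text{for all }k\in V^{0,\infty}_\nu,\ \epsilon\in\R .
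\end{equation}

Set $\nu^{\epsilon k}=(I_W+\epsilon k)_\star\nu$. A functional $\phi$ which is finite at $\nu$ is called \emph{$L^2_a(\nu,H^1_{0,0})$-differentiable at $\nu$} if there is $\xi\in\HH_0$ such that, for every $k\in V^{0,\infty}_\nu$, the following derivative exists and satisfies
\begin{equation}\label{grad}
\frac{d}{d\epsilon}\phi(\nu^{\epsilon k})\Big|_{\epsilon=0}=(\xi,k)_\nu .
\end{equation}
One then sets $\delta\phi_\nu[h]=(\xi,h)_\nu$ for all $h\in\HH_0$. This requires $\xi$ to be unique, which will be part of what we prove.

\section{Tent variation processes}\label{S4}

In this section, $\nu$ is any element of $\MW$.

\begin{definition}
For $0<r<t<1$, let $\Lambda_{r,t}:[0,1]\to[0,1]$ be the function which vanishes on $[0,r]\cup\{1\}$, equals $1$ at $t$, and is affine on $[r,t]$ and on $[t,1]$. A \emph{tent} is a process $k=Z\Lambda_{r,t}$, where $Z$ is a bounded $\R^d$-valued random variable which is $\F^\nu_s$-measurable for some $s\in[0,r)$.
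\end{definition}

Tents are bounded elements of $\HH_0$. If $k$ is a tent, then so is $k-\bar k=(Z-\E_\nu Z)\Lambda_{r,t}$.

\begin{lemma}\label{tent}
Every tent belongs to $V^{0,\infty}_\nu$.
\end{lemma}

\begin{proof}
Let $k=Z\Lambda_{r,t}$ and $s<r$ be as above, let $U\in\II$, and set $U'=U+k$. Since $U'=U$ on $[0,r]$, we have $U'_0=U_0$ and $\GG^{U'}_s=\GG^U_s=\F^\nu_s$. Thus $Z$ is measurable for both $\GG^U_s$ and $\GG^{U'}_s$, so that $k$ is adapted to both filtrations. Each of the processes $U'=U+k$ and $U=U'-k$ is therefore adapted to the filtration of the other. The two filtrations coincide, and $U'\in\II$.
\end{proof}

\begin{remark}
The delay $s<r$ cannot be dropped. Let $d=1$, and let $\nu$ give mass $1/2$ to each of the paths $\pm\Lambda_{r,t}$. The sign $Z$ of the path is $\F^\nu_r$-measurable by right-continuity, whereas $I_W-Z\Lambda_{r,t}=0$, $\nu$-a.s.
\end{remark}

\begin{lemma}\label{chord}
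For $Q\in\HH$, the following assertions are equivalent.
\begin{enumerate}[(a)]
\item $(Q,k)_\nu=0$ for every tent $k$.
\item There is a c\`adl\`ag $(\F^\nu_t)$-martingale $(N_t)_{t\in[0,1)}$ with $\dot Q=N$, $\nu\otimes\lambda$-a.e.
\item $(Q,h)_\nu=0$ for every $h\in\HH_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a)$\Rightarrow$(b). Write $Q_{s,t}=(Q_t-Q_s)/(t-s)$ for the slope of the chord over $[s,t]$, and set $N_s=\E_\nu[Q_{s,1}\,|\,\F^\nu_s]$. Since
\[
(Q,Z\Lambda_{r,t})_\nu=\E_\nu\langle Z,\,Q_{r,t}-Q_{t,1}\rangle ,
\]
the slopes $Q_{r,t}$ and $Q_{t,1}$ have the same conditional expectation given $\F^\nu_s$, whenever $s<r<t<1$. This extends to $r=s$, because $Q_r\to Q_s$ in $L^2(\nu)$ as $r\downarrow s$. As $Q_{s,1}=\frac{t-s}{1-s}Q_{s,t}+\frac{1-t}{1-s}Q_{t,1}$, we obtain
\begin{equation}\label{three}
\E_\nu[Q_{s,t}\,|\,\F^\nu_s]\;=\;N_s\;=\;\E_\nu[Q_{t,1}\,|\,\F^\nu_s],
\qquad 0\le s<t<1 .
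\end{equation}
By the tower property, the second equality says that $N$ is a martingale. We take it c\`adl\`ag, by (F2). The first equality then reads
\[
\E_\nu[Q_t-Q_s\,|\,\F^\nu_s]=(t-s)N_s
=\E_\nu\Big[\int_s^tN_u\,du\,\Big|\,\F^\nu_s\Big].
\]
Hence, on each compact interval $[0,t]\subset[0,1)$, the process $Q-\int_0^\cdot N_u\,du$ is a continuous martingale of finite variation which starts from $0$. By (F3), it vanishes.

(b)$\Rightarrow$(c). The function $t\mapsto\E_\nu|N_t|^2$ is non-decreasing, with integral $\|Q\|^2_\nu$, and any $h\in\HH_0$ satisfies $h_t=-\int_t^1\dot h_u\,du$. So, for $t<1$,
\[
\E_\nu|N_t|^2\le\frac{\|Q\|_\nu^2}{1-t},\qquad
\E_\nu|h_t|^2\le(1-t)\,\E_\nu\int_t^1|\dot h_u|^2du .
\]
Since $N_u=\E_\nu[N_t\,|\,\F^\nu_u]$ for $u\le t$, and $\dot h$ is adapted, it follows that
\[
\Big|\E_\nu\int_0^t\langle N_u,\dot h_u\rangle\,du\Big|
=\big|\E_\nu\langle N_t,h_t\rangle\big|
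\le\|Q\|_\nu\Big(\E_\nu\int_t^1|\dot h_u|^2du\Big)^{1/2}.
\]
Letting $t\uparrow1$ gives $(Q,h)_\nu=0$.

(c)$\Rightarrow$(a). Tents belong to $\HH_0$.
\end{proof}

\section{The least action principle}\label{S5}

A \emph{regular Lagrangian} is a real valued \textsc{Borel} function $\LL_t(x,v,a)$ on $[0,1]\times\R^d\times\R^d\times(\R^d\otimes\R^d)$ which is everywhere \textsc{Fr\'echet} differentiable in $(x,v)$, with \textsc{Borel} partial gradients $\partial_x\LL$ and $\partial_v\LL$. Given $p_1,p_2\ge2$, we set
\begin{align*}
D\LL_{t,x,v,a}[y,w]&=\langle\partial_x\LL_t(x,v,a),y\rangle
+\langle\partial_v\LL_t(x,v,a),w\rangle,\\
G(t,x,v,a)&=|\LL_t(x,v,a)|+|\partial_x\LL_t(x,v,a)|^{p_1}
+|\partial_v\LL_t(x,v,a)|^{p_2}.
\end{align*}

The following is Theorem~5.1 of \cite{L}, with one more equivalent assertion, (iii). Condition \eqref{rem} is the remainder condition of \cite{L}, which we need only for $\epsilon>0$. Condition \eqref{int} is its integrability condition, written in terms of $G$.

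\begin{theorem}\label{main}
Let $\LL$ be a regular Lagrangian, with action $\phi$ given by \eqref{action}. Assume that, for some $p_1,p_2\ge2$ and some continuous $f:\R^d\to(0,+\infty)$,
\begin{equation}\label{rem}
\rho(\epsilon)=\sup_{t,x,v,a,y,w}
\frac{\big|\LL_t(x+\epsilon y,v+\epsilon w,a)-\LL_t(x,v,a)
-\epsilon D\LL_{t,x,v,a}[y,w]\big|}
{\epsilon f(y)\,\big(1+|w|^2+G(t,x,v,a)\big)}
\end{equation}
tends to $0$ as $\epsilon\downarrow0$. Let $\nu\in\MS$ satisfy
\begin{equation}\label{int}
\E_\nu\int_0^1G(t,W_t,v^\nu_t,\alpha^\nu_t)\,dt<+\infty ,
\end{equation}
and define $\pi$ by \eqref{pi}. Then $\phi$ is $L^2_a(\nu,H^1_{0,0})$-differentiable at $\nu$, with a unique $\xi$ in \eqref{grad}, and the following assertions are equivalent.
\begin{enumerate}[(i)]
\item $\delta\phi_\nu[h]=0$ for every $h\in L^2_a(\nu,H^1)$ such that $h_0=h_1=0$, $\nu$-a.s., and $\int_Wh\,d\nu=0$.
\item There are a c\`adl\`ag $\R^d$-valued $(\F^\nu_t)$-martingale $(N_t)_{t\in[0,1)}$ and a deterministic measurable process $(A_t)_{t\in[0,1)}$ such that
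\begin{equation}\label{EL}
\pi_t=A_t+N_t,\qquad\nu\otimes\lambda\text{-a.e.}
\end{equation}
\item $\frac{d}{d\epsilon}\phi(\nu^{\epsilon k})\big|_{\epsilon=0}=0$ for every centred tent $k$.
\end{enumerate}
Moreover, any $A$ and $N$ as in (ii) satisfy
\begin{equation}\label{L2}
\int_0^1|A_t|^2dt+\E_\nu\int_0^1|N_t|^2dt<+\infty .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{int}, and since $p_1,p_2\ge2$, the gradients $\partial_x\LL$ and $\partial_v\LL$, evaluated at $(t,W_t,v^\nu_t,\alpha^\nu_t)$, belong to $L^2(\nu\otimes\lambda)$. Hence $P=\int_0^\cdot\pi_t\,dt$ belongs to $\HH$.

\emph{Differentiability.} Let $k\in V^{0,\infty}_\nu$, and set
\[
\ell^\epsilon_t=\LL_t(W_t+\epsilon k_t,v^\nu_t+\epsilon\dot k_t,\alpha^\nu_t),
\qquad D_t=D\LL_{t,W_t,v^\nu_t,\alpha^\nu_t}[k_t,\dot k_t].
\]
Both $\ell^0$ and $D$ are $\nu\otimes\lambda$-integrable. Since $k_0=k_1=0$, a pathwise integration by parts gives $\E_\nu\int_0^1D_t\,dt=(P,k)_\nu$. As $k$ is bounded, $f(k_t)$ is bounded by a constant $C$. So \eqref{rem} yields, for $\epsilon>0$,
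\[
|\ell^\epsilon_t-\ell^0_t-\epsilon D_t|
\le C\epsilon\rho(\epsilon)\big(1+|\dot k_t|^2+G(t,W_t,v^\nu_t,\alpha^\nu_t)\big).
\]
The last factor is integrable, and hence so is $\ell^\epsilon$ for small $\epsilon$. By \eqref{scale} and Proposition~\ref{transport},
\[
\phi(\nu^{\epsilon k})=\E_\nu\int_0^1\ell^\epsilon_t\,dt
=\phi(\nu)+\epsilon\,(P,k)_\nu+o(\epsilon),\qquad\epsilon\downarrow0 .
\]
Replacing $k$ by $-k$ gives the same expansion as $\epsilon\uparrow0$. Thus \eqref{grad} holds when $\xi$ is the orthogonal projection of $P$ on $\HH_0$. If $\xi'\in\HH_0$ also satisfies \eqref{grad}, then $\xi-\xi'$ is orthogonal to all tents by Lemma~\ref{tent}, and therefore to itself by Lemma~\ref{chord}. So $\xi$ is unique, and
\[
\delta\phi_\nu[h]=(P,h)_\nu,\qquad h\in\HH_0 .
\]

(i)$\Rightarrow$(iii). This follows from Lemma~\ref{tent} and \eqref{grad}.

(iii)$\Rightarrow$(ii). If $k$ is a tent, then $k-\bar k$ is a centred tent. By \eqref{sym},
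\[
(P-\bar P,k)_\nu=(P,k-\bar k)_\nu=0 .
\]
Lemma~\ref{chord}, applied to $Q=P-\bar P$, gives \eqref{EL}, where $A$ is the derivative of $\bar P$.

(ii)$\Rightarrow$\eqref{L2} and (i). Taking expectations in \eqref{EL}, we get $A_t=\E_\nu\pi_t-\E_\nu N_0$ for a.e.\ $t$. Hence $A$ is square integrable, and so is $N=\pi-A$. This is \eqref{L2}. Now $g=\int_0^\cdot A_t\,dt$ belongs to $H^1$, and $P-g$ satisfies assertion (b) of Lemma~\ref{chord}. For every centred $h\in\HH_0$, we conclude that
\[
\delta\phi_\nu[h]=(P,h)_\nu=(g,h)_\nu=\langle g,\bar h\rangle_{H^1}=0 .\qedhere
\]
\end{proof}

\begin{remark}
The density results on which \cite{L} relies are now consequences. By Lemma~\ref{chord}, tents span a dense subspace of $\HH_0$. Applying the continuous map $h\mapsto h-\bar h$, we see that centred tents span a dense subspace of $\{h\in\HH_0:\bar h=0\}$. Since $V^{0,\infty}_\nu$ is stable under sums, this recovers Lemma~2.1 of \cite{LC} and Proposition~4.2 of \cite{L}.
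\end{remark}

\begin{example}
Let $\LL_t(x,v,a)=|v|^2/2$, with $f=1$ and $p_1=p_2=2$, so that $\rho(\epsilon)\le\epsilon/2$. Theorem~\ref{main} applies to every $\nu\in\MS$ such that $\E_\nu\int_0^1|v^\nu_t|^2dt<+\infty$, and here $P_t=W_t-W_0-M^\nu_t$. If such a law satisfies (i), the formula for $N$ in the proof of Lemma~\ref{chord} gives
\[
v^\nu_t-\E_\nu v^\nu_t
=\frac{\E_\nu[W_1-W_t\,|\,\F^\nu_t]-\E_\nu[W_1-W_t]}{1-t},
\qquad\nu\otimes\lambda\text{-a.e.}
\]
This is the centred form of the familiar expression for the drift of a mixture of Brownian bridges (compare \cite{F}).
\end{example}

\end{document}
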